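# Cache-Aided Multi-User Private Information Retrieval Below the Product Design Rate using PDAs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cache-aided multi-user private information retrieval (MuPIR). A library of $N\ge2$ files is replicated at $B\ge2$ non-colluding servers, and each of $K\ge2$ users has a cache of $M$ files whose content the servers know. Every user must obtain one file while each server learns nothing about the demands. The benchmark rate for general parameters is that of the product design of Zhang *et al.* Vaidya and Rajan lowered its upload cost and subpacketization level using placement delivery arrays (PDAs), at a slightly higher rate. We construct two schemes from an arbitrary PDA. The first has the upload cost of the Vaidya–Rajan scheme and at most $N$ times its subpacketization level. With the Maddah-Ali–Niesen PDAs, fixed $K$ and $B$, and fixed $0<M/N<(K-1)/K$, it beats the product design by $\Omega(1/N)$ for large $N$. The second has large upload cost and subpacketization level, but beats the product design throughout this memory range for all $N$, $K$ and $B$. For two users we prove a converse that allows nonlinear placement and delivery. It shows that the first scheme is optimal at every cache size up to an additive $O(N^{-2}\log N)$.

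## I. Introduction

Private information retrieval (PIR) [1] lets a user download a file from several servers without disclosing to any of them which file it wants. Its minimum download cost was found in [2]. Coded caching [3] addresses a different issue: content stored in advance allows one broadcast to serve many users.

Cache-aided MuPIR [4] combines the two problems. The general schemes of [4] and [5] add up single-user PIR answers in the pattern of a coded caching scheme, so their rate is a caching rate multiplied by a PIR overhead. We show that this overhead can also carry a part of every file that no user caches. This lowers the rate for any number of files.

*Notations:* We write $[m:n]=\{m,\dots,n\}$, $[n]=[1:n]$, and $\mathbb Z_B$ for the integers modulo $B$. The unit vector with a one in position $d$ is $\mathbf e_d$. Throughout,

$$\mu=\frac MN,\qquad \lambda=N(B-1),\qquad \rho_n=1+\frac1B+\dots+\frac1{B^{n-1}},\qquad \rho_\infty=\frac B{B-1}.$$

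### A. Coded Caching

Without privacy, the Maddah-Ali–Niesen (MAN) scheme [3] has rate $(K-t)/(t+1)$ at $\mu=t/K$, $t\in[0:K]$. Memory sharing gives the convex curve $R_{cc}(\mu)=\max_{t\in[0:K-1]}g_t(\mu)$, where

$$g_t(\mu)=\frac{K-t}{t+1}-\frac{(K+1)(K\mu-t)}{(t+1)(t+2)}$$

is the line through the points indexed by $t$ and $t+1$.

### B. Placement Delivery Arrays

**Definition 1** ([6]). A $(K,F,Z,S)$ PDA is an $F\times K$ array $\mathbf P=[p_{f,k}]$ over $\{*\}\cup[S]$ such that:

- C1. Every column has exactly $Z$ stars.
- C2. Every $s\in[S]$ appears.
- C3. If two different cells satisfy $p_{f,k}=p_{f',k'}\in[S]$, then $f\ne f'$, $k\ne k'$ and $p_{f,k'}=p_{f',k}=*$.

We assume $0\le Z<F$, and let $\mathcal K_s$ be the set of columns containing $s$. The MAN scheme corresponds to a PDA with $F=\binom Kt$, $Z/F=t/K$ and $S/F=(K-t)/(t+1)$.

### C. Private Information Retrieval

For one user without a cache, the optimal download per desired bit is $\rho_N$ [2]. Tian, Sun and Chen [7] attain it with $B-1$ packets per file and $B(N-1)\log_2B$ bits of upload.

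### D. Cache-Aided Private Information Retrieval

Tandon [8] proved that the optimal rate for one user whose cache is known to the servers is $\rho_N(1-\mu)$. By ignoring all users but one, the optimal MuPIR rate therefore satisfies

$$R^*(M)\ge\rho_N(1-\mu).\tag{1}$$

The product design [4] achieves $R_{PD}(M)$, the lower convex envelope in the $(\mu,R)$ plane of $(0,N)$ and the points $\big(\frac tK,\rho_N\frac{K-t}{t+1}\big)$, $t\in[0:K]$. It meets (1) when $\mu\ge(K-1)/K$.

Vaidya and Rajan [5, Theorem 1] turn any PDA into a scheme with $\mu=Z/F$, subpacketization level $(B-1)F$, upload cost $BK(N-1)\log_2B$, and rate $\min\{N-M,R_{VR}\}$, where

$$R_{VR}=\frac1F\sum_{s\in[S]}\rho_{|\mathcal K_s|(N-1)+1}\ \ge\ \rho_N\frac SF.\tag{2}$$

Rates below $R_{PD}$ are known in special cases.

- For $N=2$, cache-aided interference alignment improves on it, for two users in [4] and for any number of users in [9].
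- At $M=0$, multi-message PIR [11] can improve on it, and hence on the first segment of the envelope.
- Rajput and Rajan [10] improve on it at one small cache size when $N\le K$, in a variant where the servers do not know which user holds which cache.

The closest construction to ours is [9], where the idea of adding an uncached symbol to each multicast group already appears. Its alignment relies on each user having only one undesired file. Our schemes let each user align the answers of the servers in its own way, which removes that restriction.

### E. Our Contributions

- Theorem 1 gives a scheme for every PDA with the upload cost of [5] and at most $N$ times its subpacketization level.
- Theorem 2 gives, at a larger upload cost and subpacketization level, a memory–rate point that implies the rate of [5] for every PDA.
- Corollary 1 shows that the product design is strictly suboptimal whenever $K\ge 2$ and $0<\mu<(K-1)/K$. For $N\ge3$ we know of no earlier improvement in this model at its corner points with $t\ge1$.
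- Theorem 3 determines the optimal two-user rate up to $O(N^{-2}\log N)$. For two users, the $1/N$ term of our gain is thus the best possible.

## II. System Model

The files $\mathcal W=(W_0,\dots,W_{N-1})$ are independent and uniform on $L$ bits. Each server $b\in[0:B-1]$ stores all of them, and $N,B\ge2$.

*Placement Phase:* User $k\in[K]$ stores $\mathcal Z_k$, a publicly known function of $\mathcal W$ with $H(\mathcal Z_k)\le ML$.

*Private Delivery Phase:* Given the demand vector $\mathbf d=(d_1,\dots,d_K)$, the users jointly draw queries $Q=(Q_0,\dots,Q_{B-1})$, independently of the files. Server $b$ broadcasts an answer $A_b$, a function of $(Q_b,\mathcal W)$ whose length is determined by $Q_b$. Write $A=(A_0,\dots,A_{B-1})$. There are two requirements.

- Privacy: for each $b$, the distribution of $Q_b$ is the same for all $\mathbf d$.
- Correctness: $H(W_{d_k}\mid Q,A,\mathcal Z_k)=0$ for every $\mathbf d$ and $k$.

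The *rate* is the expected total answer length divided by $L$. The *subpacketization level* is the number of packets in a file. The *upload cost* is $\sum_bH(Q_b)$. We let $R^*(M)$ be the infimum of the rate over all schemes and all $L$. It is convex by memory sharing.

## III. Main Results

**Theorem 1.** For every $(K,F,Z,S)$ PDA and all $N,B\ge2$, there is a MuPIR scheme with uncoded placement and the following parameters, where $\theta_1=1/\lambda$.

- Cache size: $\dfrac MN=\dfrac{(1-\theta_1)Z}{F-\theta_1Z}$.
- Rate: $\rho_\infty\dfrac{S}{F-\theta_1Z}$.
- Subpacketization level: $N(B-1)F-Z$.
- Upload cost: $BK(N-1)\log_2B$ bits.

*Proof.* The scheme is constructed and analyzed in Section IV-B. ∎

**Theorem 2.** Let $\theta_2=(1-B^{-N})/\lambda$. For every $(K,F,Z,S)$ PDA, all $N,B\ge2$ and every $\varepsilon>0$, there is a MuPIR scheme with uncoded placement such that

$$\frac MN=\frac{(1-\theta_2)Z}{F-\theta_2Z},\qquad R\le\rho_N\frac{S}{F-\theta_2Z}+\varepsilon .$$

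*Proof.* See Section IV-C. Privacy and correctness are exact for every $\varepsilon$. ∎

**Remark:** As $\varepsilon\to0$, the point in Theorem 2 lies on the line through $(Z/F,\rho_NS/F)$ and $(1,0)$. It is strictly to the left of both when $Z>0$. Memory sharing with $(1,0)$ therefore gives $R^*\le\rho_NS/F$ at $\mu=Z/F$. This is at most (2), and strictly smaller if some $|\mathcal K_s|\ge2$. The extension of the line to the left is what takes us below the product design.

**Remark:** Neither theorem lowers the subpacketization level of [5]. In Theorem 2 both it and the upload cost are exponential in $N$, and the field size grows as $\varepsilon\to0$. For $N=2$ we claim no improvement on [9].

### A. Example: MuPIR based on a PDA

Take $B=2$, $N=6$ and the $(6,4,2,4)$ PDA of [5, Section IV-A]. Theorem 1 gives $M=30/11$ and rate $24/11$, with 22 packets per file and 60 bits of upload. The scheme of [5] for this PDA, memory-shared with $(M,R)=(0,6)$, has rate about $26/11$ at the same cache size.

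### B. Schemes based on MAN PDA

**Corollary 1.** Let $K,N,B\ge2$.

(a) Take $(\rho,\theta)=(\rho_\infty,\theta_1)$ for Theorem 1, or $(\rho_N,\theta_2)$ for Theorem 2. With the MAN PDAs and memory sharing, that theorem gives

$$R^*(M)\le\rho\max_{t\in[0:K-1]}\left\{g_t(\mu)-\frac{(K-t)(K-t-1)}{(t+1)(t+2)}\cdot\frac{\theta\mu}{1-\theta}\right\}.\tag{3}$$

(b) If $0<\mu<(K-1)/K$, then $R^*(M)<R_{PD}(M)$. For fixed $K$, $B$ and such a fixed $\mu$, the rate from Theorem 1 alone is $R_{PD}(M)-\Omega(1/N)$ as $N\to\infty$.

(c) If $\mu\ge\dfrac{(K-1)(1-\theta_2)}{K-(K-1)\theta_2}$, then $R^*(M)=\rho_N(1-\mu)$.

*Proof.* Define

$$\mathcal T(\mu,R)=\left(\frac{(1-\theta)\mu}{1-\theta\mu},\ \frac R{1-\theta\mu}\right).$$

The theorems say that $\mathcal T(Z/F,\rho S/F)$ is achievable, up to $\varepsilon$ in Theorem 2. The first coordinate of $\mathcal T$ is an increasing bijection of $[0,1]$, and $\mathcal T$ fixes $(0,N)$ and $(1,0)$. Substitution shows that $\mathcal T$ maps the line $R=\alpha-\beta\mu$ to the line

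$$R=\alpha-\beta\mu-(\beta-\alpha)\frac{\theta\mu}{1-\theta}.\tag{4}$$

Suppose the corners of a piecewise linear curve over $[0,1]$ have achievable images. By memory sharing, $R^*$ is then at most the maximum of (4) over the pieces of the curve.

(a) Apply this to $\rho R_{cc}$. For the piece $\rho g_t$ we have $\beta-\alpha=-\rho g_t(1)=\rho\frac{(K-t)(K-t-1)}{(t+1)(t+2)}$.

(b) Apply it to $R_{PD}$ with $\theta=\theta_2$. The defining points of $R_{PD}$ with $\mu<(K-1)/K$ lie strictly above the line $\rho_N(1-\mu)$, and the other two lie on it. So this line is the last piece, and it is strictly below $R_{PD}$ for $\mu<(K-1)/K$. It is unchanged by (4). By convexity, every other piece has $\beta>\alpha$ and its line is nowhere above $R_{PD}$, so (4) puts it strictly below $R_{PD}$ for $\mu>0$. This proves the first claim.

For the second, $R_{PD}=\rho_NR_{cc}$ once $N\ge2K$. In (3) with $\theta=\theta_1$, each term with $t\le K-2$ is at most $R_{cc}(\mu)-\Omega(1/N)$. The term with $t=K-1$ is the constant $1-\mu<R_{cc}(\mu)$. Finally, $\rho_\infty-\rho_N=O(2^{-N})$.

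(c) Use Theorem 2 with $t=K-1$, share memory with $(1,0)$, and compare with (1). ∎

Table I evaluates (3). Its first row shows that Theorem 1 need not beat the product design for very small $N$.

**Table I.** Rates with MAN PDAs for $B=2$ and $M=N/2$.

| $N=K$ | Scheme of [5] | Product design | Theorem 1 | Theorem 2 |
|---|---|---|---|---|
| 4 | 1.332 | 1.250 | 1.278 | 1.202 |
| 8 | 1.600 | 1.594 | 1.543 | 1.537 |
| 16 | 1.778 | 1.778 | 1.736 | 1.736 |

### C. Optimality for two users

**Theorem 3.** For $K=2$, uniformly in $B\ge2$ and $\mu\in[0,1]$,

$$R^*(M)=\frac B{B-1}\max\left\{2-3\mu-\frac{\mu}{N(B-1)},\ 1-\mu\right\}+O\!\left(\frac{\log N}{N^2}\right).$$

Theorem 1 with memory sharing achieves this rate within the stated error.

*Proof.* For $K=2$, (3) gives

$$R^*(M)\le\rho_\infty\max\left\{2-3\mu-\frac\mu{\lambda-1},\ 1-\mu\right\},\tag{5}$$

which proves the upper bound. The lower bound is proved in Section V. ∎

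In comparison, at a fixed $\mu<1/2$ the product design exceeds the two-user optimum by $\frac{B\mu}{(B-1)^2N}+O(N^{-2}\log N)$.

## IV. Our Achievable Schemes

We illustrate the scheme of Theorem 1 on a small case before giving it in general.

### A. Example

Let $B=2$, $N=3$, $K=2$ and

$$\mathbf P=\begin{bmatrix}1&*\\ *&1\end{bmatrix}.$$

We work over $\mathbb F_4$ and fix $\xi\notin\{0,1\}$.

**Placement Phase:** File $n$ has five packets $x_{n0},x_{n1},y_{n0},y_{n1},u_n$. User 1 stores all the $y$ packets, user 2 stores all the $x$ packets, and nobody stores $u_n$. Thus $M=6/5$. Define the parities $x_{n2}=x_{n0}+x_{n1}$ and $y_{n2}=y_{n0}+y_{n1}$.

**Private Delivery Phase:** Let $\mathbf d=(0,1)$. Each user sends a random even-weight binary vector to server 0. It sends the same vector, flipped at its demand, to server 1. Suppose user 1 sends $(1,1,0)$ and $(0,1,0)$, while user 2 sends $(1,0,1)$ and $(1,1,1)$.

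A user's vector selects the files to be added. In row $i$, its sum is multiplied by $\xi$ if entry $i$ of the vector is 1. The answers are:

| $i$ | Server 0 | Server 1 |
|---|---|---|
| 0 | $u_0+\xi(x_{00}+x_{10})+\xi(y_{00}+y_{20})$ | $u_0+x_{10}+\xi(y_{00}+y_{10}+y_{20})$ |
| 1 | $u_1+\xi(x_{01}+x_{11})+(y_{01}+y_{21})$ | $u_1+\xi x_{11}+\xi(y_{01}+y_{11}+y_{21})$ |
| 2 | $u_2+(x_{02}+x_{12})+\xi(y_{02}+y_{22})$ | $u_2+x_{12}+\xi(y_{02}+y_{12}+y_{22})$ |

Each user removes its cached terms, divides by its own multipliers, and subtracts the two answers in each row. The results are

$$\text{user 1: }\ x_{00}+(\xi^{-1}+1)u_0,\ \ x_{01},\ \ x_{02};\qquad\text{user 2: }\ y_{10},\ \ y_{11}+(\xi^{-1}+1)u_1,\ \ y_{12}.$$

By the parities, adding the three results reveals $u_0$ to user 1 and $u_1$ to user 2. Both then have their files. The rate is $6/5$, whereas $R_{PD}(6/5)=13/10$.

### B. General Description

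Let $q\ge\max\{S,4\}$ be a power of two. A packet is an element of $\mathbb F_q$. Fix $\xi\in\mathbb F_q\setminus\{0,1\}$, and define $\gamma:\mathbb Z_B\to\mathbb F_q$ by $\gamma(1)=\xi$ and $\gamma(x)=1$ for $x\ne1$.

**Placement Phase:** Split $W_n$ into subfiles $W_n^f$, $f\in[F]$, of $\lambda-1$ packets each, and a part $U_n$ of $F-Z$ packets. A file thus has $F\lambda-Z$ packets. User $k$ stores

$$\mathcal Z_k=\{W_n^f:\ p_{f,k}=*,\ n\in[0:N-1]\}.$$

Hence $\mu=Z(\lambda-1)/(F\lambda-Z)$, as stated in Theorem 1.

The delivery uses two fixed codes. First, append a parity packet to each subfile, and label the resulting $\lambda$ packets $W^f_{n,i,x}$, with $i\in[0:N-1]$ and $x\in[B-1]$, so that

$$\sum_{i=0}^{N-1}\sum_{x=1}^{B-1}W^f_{n,i,x}=0.\tag{6}$$

Set $W^f_{n,i,0}=0$. Second, encode $U_n$ into packets $U_n^1,\dots,U_n^S$ with an $[S,F-Z]$ Reed–Solomon code. By C1 and C3, each column of $\mathbf P$ contains $F-Z$ distinct integers, so $S\ge F-Z$ and this code exists.

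**Private Delivery Phase:** We use the queries of [5], [7]. Each user $k$ independently draws $\mathbf V^k$ uniformly among the vectors of $\mathbb Z_B^N$ with coordinate sum zero. It sends to server $b$ the vector

$$\mathbf Q_b^k=(Q^k_{b,0},\dots,Q^k_{b,N-1})=\mathbf V^k+b\,\mathbf e_{d_k}.$$

For every $s\in[S]$ and $i\in[0:N-1]$, server $b$ broadcasts the packet

$$X_{b,s,i}=U_i^s+\sum_{(f,k):\,p_{f,k}=s}\gamma(Q^k_{b,i})\sum_{n=0}^{N-1}W^f_{n,i,Q^k_{b,n}}.\tag{7}$$

*Decoding:* Fix a user $k$, write $d=d_k$, and take a cell with $p_{f,k}=s$. Any other cell $(f',k')$ containing $s$ has $p_{f',k}=*$ by C3. User $k$ can therefore remove that cell's term from (7). Dividing the remainder by $\gamma(Q_{b,i}^k)$ leaves

$$\gamma(Q^k_{b,i})^{-1}U_i^s+J_i+W^f_{d,i,Q^k_{b,d}},\qquad J_i=\sum_{n\ne d}W^f_{n,i,V_n^k}.\tag{8}$$

As $b$ varies, $x=Q^k_{b,d}$ takes every value in $\mathbb Z_B$ once, while $J_i$ and the other query coordinates stay fixed. For $x\in[B-1]$, let $\Delta_{i,x}$ be the value of (8) at $x$ minus its value at $0$. Then

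$$\Delta_{i,x}=\begin{cases}W^f_{d,i,x}+(\xi^{-1}-1)U_d^s,&(i,x)=(d,1),\\ W^f_{d,i,x},&\text{otherwise.}\end{cases}$$

By (6), $\sum_{i,x}\Delta_{i,x}=(\xi^{-1}-1)U_d^s$. Since $\xi\ne1$, the user obtains $U_d^s$ and then all of $W_d^f$.

Repeating this for every integer in column $k$ gives all the missing subfiles. It also gives $F-Z$ distinct coded packets of $U_d$, which determine $U_d$.

*Rate:* Every server sends $SN$ packets, so

$$R=\frac{BSN}{F\lambda-Z}=\rho_\infty\frac S{F-\theta_1Z}.$$

*Proof of Privacy:* For every $\mathbf d$, the vectors $\mathbf Q_b^1,\dots,\mathbf Q_b^K$ are independent and uniform on the $B^{N-1}$ vectors with coordinate sum $b$. This distribution does not involve $\mathbf d$.

*Subpacketization level and Upload cost:* A file has $F\lambda-Z$ packets, and $H(Q_b)=K(N-1)\log_2B$ for each $b$. This proves Theorem 1. The queries do not depend on $\mathbf P$, so memory sharing between PDAs needs no further upload.

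### C. Reducing the overhead to $\rho_N$

To prove Theorem 2, we replace the scalars $\gamma$ by matrices. Put

$$\ell=\lambda B^N,\qquad c=B^N-1,\qquad a=Nc,$$

so that $c/\ell=\theta_2$ and $Ba/\ell=\rho_N$. The single-user code below is a form of the Sun–Jafar code [2], with random precoding as in [12]. Property (iii) is the additional fact we need.

**Lemma 1.** For every $d\in[0:N-1]$, there are jointly distributed $a\times N\ell$ matrices $\Phi_0,\dots,\Phi_{B-1}$ over $\mathbb F_q$, acting on $Y=(Y_0,\dots,Y_{N-1})\in(\mathbb F_q^\ell)^N$, such that:

(i) the distribution of each $\Phi_b$ does not depend on $d$;

(ii) the matrices and the vectors $\Phi_0Y,\dots,\Phi_{B-1}Y$ determine $Y_d$;

(iii) the $a\times a$ submatrix $G_b$ of $\Phi_b$ acting on the first $c$ coordinates of each $Y_n$ is singular with probability at most $\delta_q=a/q+N/(q-1)$.

*Proof.* Draw independent uniform invertible $\ell\times\ell$ matrices $\Gamma_n$, and put $\tilde Y_n=\Gamma_nY_n$. Index the coordinates of $\tilde Y_n$ by $(\mathbf u,i,x)\in\mathbb Z_B^N\times\mathbb Z_N\times[B-1]$, and set $\tilde Y_n(\mathbf u,i,0)=0$. The rows of $\Phi_b$ are indexed, in a fixed order, by $(\mathbf v,i)\in(\mathbb Z_B^N\setminus\{\mathbf 0\})\times\mathbb Z_N$. They are defined by

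$$(\Phi_bY)(\mathbf v,i)=\sum_{n=0}^{N-1}\tilde Y_n(\mathbf v-b\,\mathbf e_d,\ i,\ v_n).\tag{9}$$

(i) In the block acting on $Y_n$, the rows with $v_n=0$ vanish. The other rows are distinct rows of $\Gamma_n$, so they form a uniformly random linearly independent tuple. The blocks are independent. This description does not involve $d$.

(ii) Fix $(\mathbf u,i)$ and take $\mathbf v=\mathbf u+b\,\mathbf e_d$. Then (9) equals

$$\sum_{n\ne d}\tilde Y_n(\mathbf u,i,u_n)+\tilde Y_d(\mathbf u,i,u_d+b).$$

If $\mathbf v=\mathbf 0$, this expression is zero, so it is known for every $b$. Subtracting its value at $b=-u_d$ gives $\tilde Y_d(\mathbf u,i,x)$ for all $x$. Hence $\Phi_bY=0$ for all $b$ forces $\tilde Y_d=0$ and thus $Y_d=0$. By linearity, this is (ii).

(iii) Assign row $(\mathbf v,i)$ to the first index $n$ in the cyclic order $i,i+1,\dots$ with $v_n\ne0$. This rule commutes with cyclic shifts of the indices, so every $n$ is assigned $a/N=c$ rows.

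Suppose first that the $\Gamma_n$ are uniform among all matrices. The entries of $G_b$ in row $(\mathbf v,i)$ and block $n$ are then zero if $v_n=0$, and all other entries are independent and uniform. The assignment above shows that some choice of these entries makes $G_b$ a permutation matrix. Thus $\det G_b$ is a nonzero polynomial of degree $a$, and by the Schwartz–Zippel lemma it vanishes with probability at most $a/q$.

A uniform square matrix is singular with probability at most $1/(q-1)$. Conditioning on all $\Gamma_n$ being invertible therefore changes any probability by at most $N/(q-1)$. ∎

**Placement Phase:** Let $q\ge S$ be a power of two. Split $W_n$ into $F$ subfiles $W_n^f\in\mathbb F_q^{\ell-c}$ and an uncached part $U_n$ consisting of $F-Z$ vectors in $\mathbb F_q^c$. Cache the subfiles according to the stars of $\mathbf P$. Then $\mu=Z(\ell-c)/(F\ell-Zc)$, as required. Apply the Reed–Solomon code coordinatewise to obtain $U_n^1,\dots,U_n^S\in\mathbb F_q^c$. Write $U^s=(U_n^s)_n\in\mathbb F_q^a$ and $W^f=(W_n^f)_n$.

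**Private Delivery Phase:** Each user $k$ independently draws the matrices of Lemma 1 for $d=d_k$ and sends $\Phi_b^k$ to server $b$. Let $G_b^k$ be the submatrix in (iii), and let $D_b^k$ consist of the remaining columns.

If one of $G_b^1,\dots,G_b^K$ is singular, server $b$ broadcasts the whole library. Otherwise it broadcasts, for each $s\in[S]$,

$$X_{b,s}=U^s+\sum_{(f,k):\,p_{f,k}=s}(G_b^k)^{-1}D_b^kW^f\ \in\mathbb F_q^a.$$

*Decoding:* If some server sends the library, every user has its file. Otherwise, let $p_{f,k}=s$. User $k$ removes the terms of the other cells using C3, and multiplies by $G_b^k$. It obtains

$$G_b^kU^s+D_b^kW^f=\Phi_b^kY,\qquad Y_n=(U_n^s,W_n^f).$$

By (ii), it recovers $U^s_{d_k}$ and $W^f_{d_k}$. As in Section IV-B, the $F-Z$ integers in its column yield the whole file.

*Rate:* A server sends the library with probability at most $K\delta_q$. Hence

$$R\le\frac{BSa}{F\ell-Zc}+BKN\delta_q=\rho_N\frac S{F-\theta_2Z}+BKN\delta_q.$$

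The last term is below $\varepsilon$ for large $q$.

*Proof of Privacy:* Server $b$ receives $K$ independent matrices, whose distributions do not depend on the demands by (i). Its choice between the two kinds of answer depends only on these matrices. This completes the proof of Theorem 2.

## V. Converse for Two Users

The proof builds on the PIR recursion of [2], [8], its multi-message form [11], and successive conditioning on caches as in [13]. We add to the recursion a term measuring how much of the second user's file a single answer leaves undetermined.

Fix any scheme with $K=2$ and rate $R$. For an ordering of the files, let $W_{(j)}$ be the $j$-th file and $W_{<j}$ the files before it. Let $\langle\cdot\rangle$ denote the average over all orderings, both users $k$ and all servers $b$, divided by $L$. For $j\in[N]$ define

$$\begin{aligned}
x_j&=\langle H(W_{(j)}\mid\mathcal Z_k,W_{<j})\rangle, & f_j&=\langle H(A_b\mid Q_b,\mathcal Z_k,W_{<j})\rangle,\\
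y_j&=\langle H(W_{(j)}\mid\mathcal Z_1,\mathcal Z_2,W_{<j})\rangle, & h_j&=\langle H(A_b\mid Q_b,\mathcal Z_1,\mathcal Z_2,W_{<j})\rangle,\\
z_j&=\langle H(W_{(j)}\mid A_b,Q_b,\mathcal Z_1,\mathcal Z_2,W_{<j})\rangle,
\end{aligned}$$

and put $f_{N+1}=h_{N+1}=z_{N+1}=0$.

By privacy, none of these entropies depends on $\mathbf d$. Since $Q$ is independent of the files, we may replace $Q_b$ by $Q$ in them, under any demand vector. The sequences $x_j,y_j,z_j$ are nonincreasing, because conditioning reduces entropy and we average over all orderings. Moreover,

$$y_j-z_j=h_j-h_{j+1},\qquad h_2\le f_1\le R/B.\tag{10}$$

Indeed, both sides of the equality are $\langle I(A_b;W_{(j)}\mid Q_b,\mathcal Z_1,\mathcal Z_2,W_{<j})\rangle$, and $\sum_bH(A_b\mid Q_b)\le RL$.

**Lemma 2.** We have

$$Bf_j\ge x_j+f_{j+1}+z_{j+1},\qquad j\in[N],\tag{11}$$

$$Bh_j\ge y_j+y_{j+1}+h_{j+2},\qquad j\in[N-1].\tag{12}$$

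*Proof.* Let user $k$ demand $W_{(j)}$. If $j<N$, let the other user demand $W_{(j+1)}$. Subadditivity and correctness for user $k$ give

$$\sum_bH(A_b\mid Q,\mathcal Z_k,W_{<j})\ge H(W_{(j)}\mid\mathcal Z_k,W_{<j})+H(A\mid Q,\mathcal Z_k,W_{<j+1}).$$

For $j=N$, averaging gives (11). For $j<N$ and any $b$, the last term satisfies

$$\begin{aligned}
H(A\mid Q,\mathcal Z_k,W_{<j+1})
&\ge H(A_b\mid Q,\mathcal Z_k,W_{<j+1})+H(A\mid A_b,Q,\mathcal Z_1,\mathcal Z_2,W_{<j+1})\\
&\ge H(A_b\mid Q,\mathcal Z_k,W_{<j+1})+H(W_{(j+1)}\mid A_b,Q,\mathcal Z_1,\mathcal Z_2,W_{<j+1}).
\end{aligned}$$

The first step is the chain rule followed by conditioning. The second is correctness for the other user. Averaging proves (11).

Under the same demands, $(A,Q,\mathcal Z_1,\mathcal Z_2)$ determines both files. Hence

$$\sum_bH(A_b\mid Q,\mathcal Z_1,\mathcal Z_2,W_{<j})\ge H(W_{(j)},W_{(j+1)}\mid\mathcal Z_1,\mathcal Z_2,W_{<j})+H(A\mid Q,\mathcal Z_1,\mathcal Z_2,W_{<j+2}).$$

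Replacing $A$ by a single answer in the last term and averaging proves (12). ∎

*Proof of the lower bound in Theorem 3.* By (1), $R^*\ge\rho_\infty(1-\mu)-O(2^{-N})$. This settles $\mu\ge1/2$, where the second entry of the maximum is the larger one. It remains to bound $R^*$ by the first entry when $\mu\le1/2$. Bounded values of $N$ are absorbed in the error term, so assume $N\ge14$. Set

$$r=\lceil\log_2N\rceil,\qquad m=N-1-2r\ge1,\qquad w=2\sum_{i=1}^rB^{-i}\le2.$$

*Step 1: the caches.* Let $\bar x$ and $\bar y$ be the means of $x_j$ and $y_j$ over $j\in[2:N]$. The chain rule gives

$$x_1+(N-1)\bar x=\langle H(\mathcal W\mid\mathcal Z_k)\rangle\ge N(1-\mu).\tag{13}$$

As the caches are functions of the files,

$$(N-1)(1-\bar y)=\langle H(\mathcal Z_1,\mathcal Z_2\mid W_{(1)})\rangle\le2\langle H(\mathcal Z_k\mid W_{(1)})\rangle=2(N-1)(1-\bar x).$$

Thus $\bar y\ge2\bar x-1$.

*Step 2: the terms $z_j$.* Let $y'$ be the mean of the last $2r$ terms $y_{m+2},\dots,y_N$, so that $y'\le\bar y$. Iterating (12) and applying Chebyshev's sum inequality gives

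$$h_{m+2}\ge\sum_{i=1}^rB^{-i}(y_{m+2i}+y_{m+2i+1})\ge wy'.$$

By (10) and $w\le2r$,

$$\begin{aligned}
\sum_{j=2}^{m+1}z_j&=\sum_{j=2}^{m+1}y_j-h_2+h_{m+2}\\
&\ge(N-1)\bar y-(2r-w)y'-R/B\\
&\ge(m+w)(2\bar x-1)-R/B.
\end{aligned}\tag{14}$$

*Step 3: the recursion.* Iterate (11), drop the terms $z_j$ with $j>m+1$, and apply Chebyshev's sum inequality twice:

$$R\ge Bf_1\ge\sum_{j=1}^NB^{1-j}(x_j+z_{j+1})\ge x_1+(\rho_N-1)\bar x+\frac{\rho_m}m\sum_{j=2}^{m+1}z_j.$$

Put $\kappa=\rho_N-1+2\rho_m(1+w/m)$. Substituting (14) gives

$$R\ge x_1+\kappa\bar x-\rho_m\Big(1+\frac wm\Big)-\frac{\rho_mR}{Bm}.$$

We have $0\le\kappa\le13\le N-1$ and $x_1\ge\bar x$. Therefore (13) implies

$$\frac{x_1+\kappa\bar x}{1+\kappa}\ge\frac{x_1+(N-1)\bar x}N\ge1-\mu,$$

and we arrive at

$$R\ge\rho_N(1-\mu)+\rho_m\left(1-2\mu+\frac{w(1-2\mu)-R/B}m\right).\tag{15}$$

*Step 4: the expansion.* Inequality (15) holds for every scheme, so it holds with $R^*$ in place of $R$. For $\mu\le1/2$, (5) gives $R^*/B\le(2-3\mu)/(B-1)$. Uniformly in $B$,

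$$w=\frac2{B-1}+O\Big(\frac1N\Big),\qquad\frac1m=\frac1N+O\Big(\frac{\log N}{N^2}\Big),\qquad\rho_m,\rho_N=\rho_\infty+O\Big(\frac1{N^2}\Big).$$

Substituting these in (15),

$$R^*\ge\rho_\infty\left(2-3\mu+\frac{2(1-2\mu)-(2-3\mu)}{N(B-1)}\right)-O\Big(\frac{\log N}{N^2}\Big).$$

The numerator of the fraction inside the parentheses is $-\mu$, which proves the claim. ∎

## VI. Conclusion

We gave two ways to deliver an uncached part of each file inside the multicast transmissions of a PDA-based MuPIR scheme. The first keeps the upload cost of [5] and multiplies its subpacketization level by at most $N$. The second shows that the product design is strictly suboptimal for $0<M/N<(K-1)/K$. For two users, the converse identifies the $1/N$ term of the optimal rate.

We do not know whether the $1/N$ term in (3) is optimal for three or more users. It is also open whether the same gain is possible for every PDA at subpacketization level $(B-1)F$.
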